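\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\xk}{\bar{\boldsymbol{x}}_k}
\newcommand{\pk}{\bar{\boldsymbol{p}}_k}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of the Lindemann--Dimarogonas Theorem on Collaborative Control under Signal Temporal Logic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Teams of dynamically coupled robots can meet temporal logic specifications by sharing one control barrier function condition among their members. Lindemann and Dimarogonas showed that the resulting discontinuous control law enforces tasks from a fragment of signal temporal logic along every Filippov solution. Their setting has fully actuated agents, bounded couplings, and barrier functions that are initially nonnegative and meet the barrier condition strictly at their critical points. We give a short and elementary proof of this theorem under slightly weaker hypotheses. One estimate shows that the control law is well defined, measurable, and locally bounded, and a passage to the limit yields task satisfaction. Set-valued Lie derivatives, regularity theory for quadratic programs, and an analysis of the discontinuity set are not needed. We also prove that solutions exist over the whole task horizon if the hypotheses extend to the initial, switching, and final times, and we show by an example that existence can otherwise fail. Finally, we verify these hypotheses for the known construction with smooth concave predicates, a positive margin, and a sufficiently large gain.
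\end{abstract}

\section{Introduction}
\label{sec:introduction}

Many tasks for multi-agent systems prescribe both where the agents should be and when. Signal temporal logic (STL) \cite{maler} expresses such tasks, and its robust semantics \cite{donze} measure the margin by which they are met. Control barrier functions \cite{ames} turn the invariance of a set into a linear constraint on the input, and \cite{wang} divides such constraints among robots. Lindemann and Dimarogonas encoded a fragment of STL by time-varying control barrier functions in \cite{ld_single}. They then proposed to divide the barrier condition among collaborating agents in proportion to the norms of the agents' partial gradients. The main theorem of \cite{ld}, Theorem~2 there, states that all Filippov solutions of the resulting closed loop satisfy the tasks. An earlier version appears with a sketch of proof in \cite{ld_ecc}.

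The only complete proof known to us is that of \cite{ld}. It splits the domain into three sets, according to which gradients vanish, and applies a Lipschitz theorem for quadratic programs. It then bounds the input on four types of common boundary points with the help of an auxiliary control law. Set-valued Lie derivatives are evaluated case by case, and a comparison lemma is applied on successive time intervals. Later work offers general tools for optimization-based controllers. The points at which minimum-norm controllers may be discontinuous or unbounded are studied in \cite{alyaseen}. In \cite[Props.~3.7, 3.8, Thm.~5.5]{mestres}, local boundedness, measurability, and invariance for Filippov solutions are obtained, starting from the hypothesis that feasible inputs can locally be found in a fixed compact set. For the present control law, that hypothesis is the difficult step. It does not follow from Slater's condition, since an agent's constraint can degenerate to $0\ge 0$.

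In this paper, we first reprove \cite[Thm.~2]{ld} under slightly weaker hypotheses (Theorem~\ref{thm:main}). The idea is to bound the load of a whole group by a multiple of its gradient norm \emph{before} the load is shared. The sharing rule hands each agent the same bound in terms of its own gradient, so the discontinuities of the control law never have to be located. Second, we prove existence of solutions over the whole horizon when the hypotheses also hold at the endpoints of the switching intervals (Corollary~\ref{cor:existence}). Example~\ref{ex:endpoint} shows that this condition, which is absent from \cite{ld}, cannot simply be dropped. Third, we recover the robustness guarantee \cite[Thm.~3]{ld} for barrier functions built from smooth concave functions (Theorem~\ref{thm:concave}).

The control law and the encoding of tasks are due to \cite{ld,ld_ecc,ld_single}, and the appendix of \cite{ld} already factors the agent's gradient norm out of its constraint. Our other tools are classical. The compactness step is the one familiar from Finsler's lemma, and the formula for a minimum-norm input is well known \cite{freeman,alyaseen}. Passing a pointwise inequality to the Filippov map goes back to \cite{filippov} and is used for barrier functions in \cite{glotfelter}. Arguing from the last time spent in the safe set is also standard, see, e.g., \cite[Thm.~3.1]{alyaseen2}. All these steps are proved below. Beyond elementary analysis, we use only Filippov's existence theorem.

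Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:strategy} contains the proof, Section~\ref{sec:construction} treats concave predicates, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ for the $2$-, $1$-, and $\infty$-norms. Gradients are row vectors. A function $\alpha:\mathbb{R}\to\mathbb{R}$ is of extended class $\mathcal{K}$ if it is continuous and strictly increasing and $\alpha(0)=0$. Throughout, $T>0$ is a finite horizon that is no smaller than any deadline in the tasks.

\subsection{Discontinuous Systems}
\label{sec:filippov}

For $\Phi:\mathbb{R}^n\times[0,T]\to\mathbb{R}^n$, let
\begin{align*}
F[\Phi](\bs{x},t):=\bigcap_N\overline{\operatorname{co}}\big\{\lim_{\nu\to\infty}\Phi(\bs{x}^\nu,t)\,\big|\,\bs{x}^\nu\to\bs{x},\ \bs{x}^\nu\notin N\big\},
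\end{align*}
where $N$ ranges over the Lebesgue null sets and $\overline{\operatorname{co}}$ is the closed convex hull. For locally bounded measurable $\Phi$, this is the usual Filippov map \cite[Thm.~1]{paden}. An absolutely continuous $\bs{x}:[t_0,t_1]\to\mathbb{R}^n$ with $0\le t_0<t_1\le T$ is a \emph{Filippov solution} for $\Phi$ if $\dot{\bs{x}}(t)\in F[\Phi](\bs{x}(t),t)$ almost everywhere.

Filippov's existence theorem \cite[Ch.~2, \S7]{filippov} states that, if $\Phi$ is bounded and Borel measurable, then from every state and every time $t_0<T$ there is a Filippov solution on $[t_0,T]$. If $\Phi$ has these properties only near the initial point, then setting it to zero elsewhere gives a solution for a short time.

\subsection{Signal Temporal Logic (STL)}

A predicate $\mu$ is an inequality $h(\bs{v})\ge 0$ with $h:\mathbb{R}^d\to\mathbb{R}$ continuously differentiable. The fragment studied in \cite{ld} is
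\begin{subequations}\label{eq:fragment}
\begin{align}
\psi&::=\top\mid\mu\mid\psi'\wedge\psi'',\\
\phi&::=G_{[a,b]}\psi\mid F_{[a,b]}\psi\mid\psi'\,U_{[a,b]}\,\psi''\mid\phi'\wedge\phi'',
\end{align}
\end{subequations}
where $0\le a\le b$ and the \emph{deadline} $b$ lies in $(0,T]$. A continuous signal $\bs{z}:[0,T]\to\mathbb{R}^d$ satisfies $G_{[a,b]}\psi$ if $\psi$ holds at $\bs{z}(t)$ for all $t\in[a,b]$, and $F_{[a,b]}\psi$ if $\psi$ holds at some time $t'\in[a,b]$. It satisfies $\psi'\,U_{[a,b]}\,\psi''$ if $\psi''$ holds at some time $t'\in[a,b]$ and $\psi'$ holds throughout $[0,t']$. Satisfaction is written $(\bs{z},0)\models\phi$. The robustness $\rho^\phi(\bs{z},0)$ results from replacing each predicate by the value $h(\bs{z}(t))$, $\top$ by $\infty$, ``and'' and ``for all'' by minima, and ``at some time'' by a maximum.

\subsection{Control Barrier Functions encoding STL tasks}
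\label{sec:encoding}

Let $h_1,\dots,h_P$ list the occurrences of predicates in $\phi$, and let $T_l$ be the deadline of the operator that contains $h_l$. Select one time $t'\in[a,b]$ for each eventually and each until operator. Define $I_l\subseteq[0,T_l]$ as $[a,b]$ if $h_l$ is under an always operator, as $[0,t']$ if $h_l$ is to the left of an until operator, and as $\{t'\}$ otherwise. For some $r\ge0$, consider functions $\fb_l$ with
\begin{align}\label{eq:encode}
\fb_l(\bs{v},t)\le h_l(\bs{v})-r\quad\text{for all }(\bs{v},t)\in\mathbb{R}^d\times I_l.
\end{align}
For $r=0$, these are the conditions called Steps A, B, and C in \cite{ld_single,ld}. As in \cite[Sec.~III-A]{ld}, one further function keeps the state bounded. It satisfies $\fb_0(\bs{v},t)\le B-\|\bs{v}\|$ for a constant $B$, and we put $T_0:=\infty$. For $\eta>0$, let
\begin{align}
\fb(\bs{v},t)&:=-\frac1\eta\ln\sum_{l:\,t<T_l}\exp(-\eta\fb_l(\bs{v},t)),\label{eq:barrier}\\
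\fC(t)&:=\{\bs{v}\in\mathbb{R}^d\mid\fb(\bs{v},t)\ge0\}.\nonumber
\end{align}
The \emph{switching times} $0=s_0<\dots<s_q=T$ include $T_1,\dots,T_P$. Each $\fb_l$ is assumed to be continuous, and continuously differentiable on each strip $\mathbb{R}^d\times[s_j,s_{j+1}]$. For $t\in[s_j,s_{j+1})$, the function $\fb$ therefore agrees with a continuously differentiable function on the closed strip, which we call its $j$th \emph{piece}.

\begin{lemma}\label{lem:encode}
The set $\{(\bs{v},t)\mid t\in[0,T],\ \bs{v}\in\fC(t)\}$ is compact. If a continuous signal satisfies $\bs{z}(t)\in\fC(t)$ for all $t\in[0,T]$, then $(\bs{z},0)\models\phi$ and $\rho^\phi(\bs{z},0)\ge r$.
\end{lemma}
\begin{IEEEproof}
We have $\fb\ge0$ exactly when the sum in \eqref{eq:barrier} is at most $1$. This sum is lower semicontinuous, because its terms are positive and continuous and the conditions $t<T_l$ are open. The set is hence closed. On it, each term is at most $1$, so that $\fb_l\ge0$ whenever $t<T_l$. For $l=0$, this gives $\|\bs{v}\|\le B$. For $l\ge1$, it gives $\fb_l(\bs{z}(t),t)\ge0$ on $[0,T_l)$ and, by continuity, on $[0,T_l]$. By \eqref{eq:encode}, $h_l(\bs{z}(t))\ge r$ for all $t\in I_l$, and both claims about $\bs{z}$ follow from the choice of $I_l$.
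\end{IEEEproof}

\subsection{Coupled Multi-Agent Systems}

Agent $i\in\{1,\dots,M\}$ has state $\bs{x}_i\in\mathbb{R}^{n_i}$ and input $\bs{u}_i\in\mathbb{R}^{m_i}$. With $\bs{x}\in\mathbb{R}^n$ denoting the stacked state, it obeys
\begin{align}\label{eq:system}
\dot{\bs{x}}_i=f_i(\bs{x}_i,t)+g_i(\bs{x}_i,t)\bs{u}_i+c_i(\bs{x},t).
\end{align}
The functions $f_i$, $g_i$, and $c_i$ are continuous. Of the coupling $c_i$, only a bound $\|c_i(\bs{x},t)\|_\infty\le C$ is known.

\begin{assumption}\label{ass:rank}
Every matrix $g_i(\bs{x}_i,t)$ has rank $n_i$.
\end{assumption}

\subsection{Problem Formulation}

The agents are partitioned into groups $\mathcal{V}_1,\dots,\mathcal{V}_K$, and agents in the same group know each other's states. For $\bs{\zeta}\in\mathbb{R}^n$, we write $\bar{\bs{\zeta}}_k$ for the stack of the blocks $\bs{\zeta}_i$ with $i\in\mathcal{V}_k$. Group $k$ has a task $\phi_k$ of the form \eqref{eq:fragment} in the variable $\xk$. Let $\bar{\fb}_k$, $\fC_k(t)$, $r_k$, and $s_j^k$ be associated with $\phi_k$ as in Section~\ref{sec:encoding}. Fix an extended class $\mathcal{K}$ function $\alpha_k$ and an open set $\fD_k$ that contains $\fC_k(t)$ for all $t\in[0,T)$. The functions
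\begin{align*}
\pk:=\frac{\partial\bar{\fb}_k}{\partial\xk},\quad
\bs{p}_i:=\frac{\partial\bar{\fb}_k}{\partial\bs{x}_i},\quad
\omega_k:=\frac{\partial\bar{\fb}_k}{\partial t}+\alpha_k(\bar{\fb}_k),
\end{align*}
where $i\in\mathcal{V}_k$, are continuous on the open set
\begin{align*}
\Omega_k:=\bigcup_j\fD_k\times(s_j^k,s_{j+1}^k).
\end{align*}
We usually omit their arguments $(\xk,t)$.

\begin{problem}\label{prob}
Find inputs $\bs{u}_i(\xk,t)$, $i\in\mathcal{V}_k$, such that every Filippov solution of \eqref{eq:system} on $[0,T]$ with $\xk(0)\in\fC_k(0)$ for all $k$ satisfies $\phi_1\wedge\dots\wedge\phi_K$.
\end{problem}

\section{Barrier Function-based Control Strategies}
\label{sec:strategy}

Section~\ref{sec:central} reduces Problem~\ref{prob} to a pointwise inequality, which Section~\ref{sec:decentral} verifies for the control law of \cite{ld}. Section~\ref{sec:existence} deals with existence of solutions up to time $T$.

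\subsection{A Centralized Pointwise Condition}
\label{sec:central}

The following lemma requires no regularity of the vector field.

\begin{lemma}\label{lem:invariance}
Fix $k$, and let $\Phi:\mathbb{R}^n\times[0,T]\to\mathbb{R}^n$ satisfy
\begin{align}\label{eq:central}
\pk\bar{\Phi}_k(\bs{x},t)+\omega_k\ge0\quad\text{whenever }(\xk,t)\in\Omega_k.
\end{align}
Then every Filippov solution $\bs{x}:[t_0,t_1]\to\mathbb{R}^n$ for $\Phi$ with $\xk(t_0)\in\fC_k(t_0)$ has $\xk(t)\in\fC_k(t)$ for all $t\in[t_0,t_1]$.
\end{lemma}
\begin{IEEEproof}
Let $(\xk,t)\in\Omega_k$. If $\bs{x}^\nu\to\bs{x}$ and $\Phi(\bs{x}^\nu,t)\to\bs{\zeta}$, then \eqref{eq:central} and the continuity of $\pk$ and $\omega_k$ give $\pk\bar{\bs{\zeta}}_k+\omega_k\ge0$. The vectors $\bs{\zeta}$ with this property form a closed convex set, which thus contains $F[\Phi](\bs{x},t)$. By the ordinary chain rule, $\beta(t):=\bar{\fb}_k(\xk(t),t)$ satisfies
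\begin{align}\label{eq:beta}
\dot\beta(t)\ge-\alpha_k(\beta(t))
\end{align}
for almost all $t$ with $(\xk(t),t)\in\Omega_k$.

Suppose that $\beta(t_2)<0$. By the compactness in Lemma~\ref{lem:encode}, there is a last time $\tau\in[t_0,t_2)$ with $\beta(\tau)\ge0$. Then $\xk(\tau)\in\fD_k$. Choose $\tau'\in(\tau,t_2]$ so that $(\xk(t),t)\in\Omega_k$ for all $t\in(\tau,\tau']$. Only one piece of $\bar{\fb}_k$ is used on $[\tau,\tau']$, so $\beta$ is absolutely continuous there. Since $\beta<0$ on $(\tau,\tau']$, \eqref{eq:beta} gives $\dot\beta>0$ almost everywhere on this interval. Hence $\beta(\tau')>\beta(\tau)\ge0$, a contradiction.
\end{IEEEproof}

\subsection{The Collaborative Control Law}
\label{sec:decentral}

Where $\pk=\bs{0}$, no input affects \eqref{eq:central}. These points are covered by the following weak form of \cite[Assumption~3]{ld}.

\begin{assumption}\label{ass:critical}
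For each $k$, we have $\omega_k>0$ at every point of $\Omega_k$ at which $\pk=\bs{0}$.
\end{assumption}

On $\Omega_k$, agent $i\in\mathcal{V}_k$ applies the solution of
\begin{subequations}\label{eq:qp}
\begin{align}
&\min_{\bs{u}_i\in\mathbb{R}^{m_i}}\ \bs{u}_i^T\bs{u}_i\\
&\text{s.t. }\ \bs{p}_i(f_i+g_i\bs{u}_i)\ge-D_i\omega_k+C\|\bs{p}_i\|_1,\label{eq:constraint}
\end{align}
\end{subequations}
where $D_i:=\|\bs{p}_i\|_1/\|\pk\|_1$ if $\pk\neq\bs{0}$ and $D_i:=1$ otherwise. Outside $\Omega_k$, the input may be defined in any way. Note that, in both cases,
\begin{align}\label{eq:share}
D_i\|\pk\|_1=\|\bs{p}_i\|_1.
\end{align}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:rank} and \ref{ass:critical} hold.
\begin{enumerate}
\item[(a)] The program \eqref{eq:qp} has a unique solution at each point of $\Omega_k$, and this solution is Borel measurable and locally bounded on $\Omega_k$. In particular, a Filippov solution of \eqref{eq:system} exists locally from every point with $(\xk,t)\in\Omega_k$ for all $k$.
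\item[(b)] Every Filippov solution $\bs{x}:[0,t_1]\to\mathbb{R}^n$ of \eqref{eq:system} under \eqref{eq:qp} with $\xk(0)\in\fC_k(0)$ for all $k$ has $\xk(t)\in\fC_k(t)$ for all $k$ and $t\in[0,t_1]$. If $t_1=T$, then $(\bs{x},0)\models\phi_1\wedge\dots\wedge\phi_K$ and $\rho^{\phi_k}(\xk,0)\ge r_k$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Part 1 - Feasibility and boundedness:} Write \eqref{eq:constraint} as $\bs{a}_i\bs{u}_i\ge e_i$, where
\begin{align*}
\bs{a}_i:=\bs{p}_ig_i,\qquad e_i:=C\|\bs{p}_i\|_1-D_i\omega_k-\bs{p}_if_i.
\end{align*}
Let $Q\subset\Omega_k$ be compact. By Assumption~\ref{ass:critical}, $\pk$ has no zero on the compact set $Q\cap\{\omega_k\le0\}$, so $-\omega_k/\|\pk\|_1$ is bounded there by some $L\ge0$. Consequently,
\begin{align}\label{eq:key}
-\omega_k\le L\|\pk\|_1\quad\text{on all of }Q.
\end{align}
Multiplying by $D_i\ge0$ and using \eqref{eq:share} gives $-D_i\omega_k\le L\|\bs{p}_i\|_1$. By Assumption~\ref{ass:rank}, $\bs{p}_i=\bs{a}_ig_i^T(g_ig_i^T)^{-1}$. As $f_i$ and $g_i^T(g_ig_i^T)^{-1}$ are continuous, there is a constant $R\ge0$ with
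\begin{align}\label{eq:bound}
e_i\le(C+L+\|f_i\|_\infty)\|\bs{p}_i\|_1\le R\|\bs{a}_i\|\quad\text{on }Q.
\end{align}
Thus $e_i>0$ forces $\bs{a}_i\ne\bs{0}$. By the Cauchy--Schwarz inequality, the unique solution of \eqref{eq:qp} is
\begin{align*}
\bs{u}_i=\begin{cases}e_i\bs{a}_i^T/\|\bs{a}_i\|^2&\text{if }e_i>0,\\ \bs{0}&\text{otherwise.}\end{cases}
\end{align*}
It is Borel measurable because $\bs{a}_i$ and $e_i$ are, and $\|\bs{u}_i\|\le R$ on $Q$ by \eqref{eq:bound}. With Section~\ref{sec:filippov}, this proves (a).

\emph{Part 2 - Task satisfaction:} Let $\Phi$ be the closed-loop vector field, with blocks $\Phi_i:=f_i+g_i\bs{u}_i+c_i$. Since $\bs{p}_ic_i\ge-C\|\bs{p}_i\|_1$, the constraint \eqref{eq:constraint} gives $\bs{p}_i\Phi_i\ge-D_i\omega_k$. If $\pk\ne\bs{0}$, then $\sum_{i\in\mathcal{V}_k}D_i=1$, and summing over $i\in\mathcal{V}_k$ yields \eqref{eq:central}. If $\pk=\bs{0}$, then \eqref{eq:central} holds by Assumption~\ref{ass:critical}. Lemmas~\ref{lem:invariance} and \ref{lem:encode} now give (b).
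\end{IEEEproof}

\begin{remark}
With $r_k=0$, Theorem~\ref{thm:main} contains \cite[Thm.~2]{ld}. We have spelled out three conventions of \cite{ld}: solutions start in $\fC_k(0)$, they are defined over the task horizon, and deadlines are positive (see Definition~1, Problem~1, and Section~IV there). Several hypotheses of \cite{ld} are not used, namely that $\bar{\fb}_k$ is a candidate control barrier function, that $\fD_k$ is bounded, that the margin in Assumption~\ref{ass:critical} is uniform, and that the data are locally Lipschitz. The proof is unchanged if $\fD_k$ depends on the switching interval. It also treats each group separately, so the satisfaction of $\phi_k$ requires hypotheses only on group $k$ and only up to the last deadline of $\phi_k$.
\end{remark}

\subsection{Existence of Solutions over the Task Horizon}
\label{sec:existence}

The proofs in \cite{ld} also assert that solutions exist from time $0$ to the last deadline. For this we need a bound on the input up to the switching times, about which Assumption~\ref{ass:critical} and its counterpart in \cite{ld} say nothing.

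\begin{assumption}\label{ass:closed}
For each $k$, we have $\fC_k(T)\subset\fD_k$. For each $k$ and $j$, $\pk=\bs{0}$ implies $\omega_k>0$ on $\fD_k\times[s_j^k,s_{j+1}^k]$, where both functions are computed from the $j$th piece of $\bar{\fb}_k$.
\end{assumption}

\begin{corollary}\label{cor:existence}
Let Assumptions~\ref{ass:rank} and \ref{ass:closed} hold. From every time $t_0\in[0,T)$ and every state with $\xk(t_0)\in\fC_k(t_0)$ for all $k$, there is a Filippov solution of \eqref{eq:system} under \eqref{eq:qp} on $[t_0,T]$. In particular, every solution in Theorem~\ref{thm:main}(b) extends to $[0,T]$.
\end{corollary}
\begin{IEEEproof}
By Lemma~\ref{lem:encode}, $\bigcup_{t\in[0,T]}\fC_k(t)$ is compact. It hence has an open neighborhood $\fD_k'$ with compact closure in $\fD_k$. Define $\Omega_k'$ like $\Omega_k$, with $\fD_k'$ in place of $\fD_k$. Part~1 above applies to the $j$th piece on $Q=\overline{\fD_k'}\times[s_j^k,s_{j+1}^k]$, so the inputs of group $k$ are bounded on $\Omega_k'$. For each $k$, replace $\bar\Phi_k$ by zero wherever $(\xk,t)\notin\Omega_k'$. The new field is bounded and Borel measurable, and so has a Filippov solution on $[t_0,T]$. Lemma~\ref{lem:invariance}, applied with $\fD_k'$, gives $\xk(t)\in\fC_k(t)\subset\fD_k'$ for all $k$. Except at finitely many times, the two fields therefore agree near $\bs{x}(t)$, and $\bs{x}$ is a Filippov solution for $\Phi$.
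\end{IEEEproof}

\begin{example}\label{ex:endpoint}
Consider one scalar agent $\dot x=u$ with $C=0$, $T=1$, $\alpha(s)=s$, and the task $F_{[0,1]}(2-x^2\ge0)$. Let
\begin{align*}
w(x,t):=1-\max(|x|-3,0)^2-tx^2,
\end{align*}
and take $\fb_0=\fb_1=w+\ln2$, $\eta=1$, $t'=1$, $r=0$, $B=6$, and $\fD=(-7,7)$. Then $\fb=w$ for $t<1$. For $t\in(0,1)$, the only critical point is $x=0$, where $\omega=1$. Assumption~\ref{ass:critical} thus holds with a uniform margin. Moreover, $\fb$ is a candidate control barrier function in the sense of \cite{ld}, i.e., from each $x_0\in\fC(0)=[-4,4]$ some absolutely continuous curve stays in $\fC(t)$. Indeed, with $\lambda:=\max(1-16t,0)$, concavity gives $w(\lambda x_0,t)\ge1-\lambda-16t\lambda^2\ge0$.

Nevertheless, no Filippov solution starts at $x(0)=2\in\fC(0)$. Along such a solution, \eqref{eq:beta} and $\beta(0)=1$ would give
\begin{align*}
1-tx(t)^2\ge\beta(t)\ge e^{-t}\ge1-t.
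\end{align*}
Then $|x(t)|\le1$ for all small $t>0$, contradicting continuity. Hence the hypotheses of \cite[Thm.~2]{ld} do not imply existence. The statement of that theorem, which concerns every solution, is not affected.
\end{example}

\section{Control Barrier Function Construction}
\label{sec:construction}

We now verify Assumption~\ref{ass:closed} for the construction in \cite[Sec.~IV]{ld}. In describing it, we omit the index $k$ and write $\bs{v}_0$ for the initial state of the group.

\begin{assumption}\label{ass:concave}
The functions $h_1,\dots,h_P$ and $\fb_0$ are concave and continuously differentiable, and $\fb_0$ does not depend on $t$.
\end{assumption}

For $l\ge1$, let $\fb_l(\bs{v},t):=h_l(\bs{v})-\gamma_l(t)$. Here $\gamma_l$ is affine and nondecreasing on $[0,\min I_l]$ and equals a constant $\gamma_{l,\infty}\ge r$ on $[\min I_l,T]$, so that \eqref{eq:encode} holds. The times $\min I_l$ are added to the switching times, and $\Delta\ge0$ denotes the largest slope of the functions $\gamma_l$. The parameters are required to admit a margin $\chi>0$ and points $\bs{\xi}_1,\dots,\bs{\xi}_P$ with
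\begin{align}\label{eq:margin}
\fb(\bs{v}_0,0)\ge\chi,\qquad\lim_{t\uparrow T_l}\fb(\bs{\xi}_l,t)\ge\chi\quad(1\le l\le P).
\end{align}
These are the constraints on $\fb$ under which \cite{ld} maximizes $r$.

\begin{theorem}\label{thm:concave}
Let Assumption~\ref{ass:rank} hold. For each $k$, let $\bar{\fb}_k$ be constructed as above and satisfy Assumption~\ref{ass:concave} and \eqref{eq:margin}. Let $\fD_k$ be the whole state space of the group, and let $\alpha_k(s):=\kappa_ks$ with $\kappa_k>\Delta_k/\chi_k$. Then \eqref{eq:system} under \eqref{eq:qp} has a Filippov solution on $[0,T]$ from the given initial state, and every such solution satisfies $\rho^{\phi_k}(\xk,0)\ge r_k$ for all $k$.
\end{theorem}
\begin{IEEEproof}
Let $w$ be the $j$th piece of $\fb$. It is concave in $\bs{v}$, because the log-sum-exp function is convex and increasing in each argument. Its time derivative is a convex combination of numbers in $[-\Delta,0]$.

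We claim that $\sup_{\bs{v}}w(\bs{v},t)\ge\chi$ for all $t\in[s_j,s_{j+1}]$. If a deadline exceeds $s_j$, let $T_l$ be the first one. Then $\fb(\bs{\xi}_l,\cdot)$ is nonincreasing on $[s_j,T_l)$, and \eqref{eq:margin} and continuity give $w(\bs{\xi}_l,t)\ge\chi$. Otherwise $w=\fb_0$, and $\fb_0(\bs{v}_0)\ge\fb(\bs{v}_0,0)\ge\chi$.

A critical point of $w(\cdot,t)$ is a maximizer, so $\omega\ge\kappa\chi-\Delta>0$ there. Assumption~\ref{ass:closed}, and with it Assumption~\ref{ass:critical}, thus holds. Apply Theorem~\ref{thm:main} and Corollary~\ref{cor:existence}.
\end{IEEEproof}

\begin{remark}
Taken with the largest slope, the gain condition of \cite[Thm.~3]{ld} reads $\kappa\chi>\epsilon+\Delta\exp(\eta(\fb^{\max}-\chi))$ with constants $\epsilon>0$ and $\fb^{\max}\ge\chi$. It therefore implies ours. Differentiability of every $\fb_l$ is a standing requirement in \cite{ld}, although the bounding term $D-\|\bs{v}\|$ suggested there violates it at the origin. One can use $\fb_0(\bs{v}):=D+\delta-(\delta^2+\|\bs{v}\|^2)^{1/2}$ with $\delta>0$ instead. This function lies between $D-\|\bs{v}\|$ and $D+\delta-\|\bs{v}\|$, so the substitution preserves \eqref{eq:margin}.
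\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have derived the main theorem of \cite{ld} from two observations. The estimate \eqref{eq:key} is inherited by each agent when the load is shared, and the linear inequality \eqref{eq:central} is inherited by the Filippov map. When the hypotheses hold up to the endpoints of the switching intervals, the same estimate yields solutions over the whole horizon. This is the case for the smooth concave construction with a positive margin and a sufficiently large gain.

\end{document}
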